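# A short proof of superlinear convergence for derivative-enhanced adaptive discretization with terminally exact Hessian bounds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short, self-contained proof of the theorem of Zingler and Mitsos on superlinear convergence of subsequences in derivative-enhanced adaptive discretization. Their setting has linear lower-level constraints and a lower-level Hessian independent of the upper-level variables. It assumes the Reduction Ansatz, a constraint qualification, quadratic growth of a Lipschitz objective, and a condition on predictive points. The proof consists of a packing argument and three direct estimates, and uses neither the implicit function theorem nor an external error bound. Like the original proof, it needs terminally exact Hessian bounds. We show that this property does not follow from the other hypotheses when the bounds are projected onto the negative semidefinite cone, and that convergence can then be merely linear. It does follow for unprojected bounds used on every box, and for a modified convexification.

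**KEYWORDS** Semi-infinite optimization; adaptive discretization; superlinear convergence

**2020 MATHEMATICS SUBJECT CLASSIFICATIONS** 90C34; 90C26

## 1. Introduction

We consider the semi-infinite program

$$\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad g(x,y)\le 0\quad\forall\,y\in\mathcal Y. \tag{SIP}$$

The adaptive discretization method of [1] imposes the constraint at finitely many points. In each iteration it adds a solution of the lower-level problem

$$\max_{y\in\mathcal Y}\ g(x,y) \tag{LLP}$$

at the current iterate. Convergence rates for discretization methods are studied in [2, 3]. At minima of order two, the method of [1] may converge only linearly [4, Example 2.1].

Several methods use derivatives to accelerate it. In [4], sensitivities of problem (LLP) give quadratic convergence, but the subproblems need not be relaxations. In [5, 6], relaxations are built from affine approximations of the lower-level solution. In [7], each discretization point carries a quadratic underestimator of $g$ with a scalar curvature parameter. Zingler and Mitsos [8] replace this scalar by a matrix computed on adaptively refined boxes. Their main result [8, Theorem 3.1] is superlinear convergence of subsequences. We know of no other proof of it.

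The proof in [8] uses three substantial tools. We replace each by a few lines.

- The shrinking of the boxes is shown there by analysing the depth and branching of a refinement tree. We compare two nearly equal iterations and then use a decreasing sum.
- The lower-level solutions are placed there on finitely many Lipschitz branches, which come from the implicit function theorem. We compare each solution only with the limit, by subtracting two stationarity equations.
- The distance to the solution is bounded there by quoting [3, Theorem 3.9]. We obtain the required case from one feasible comparison point.

The Taylor bound on the constraint violation and the final combination of the estimates follow [8], as does the observation that centres of new boxes are separated. The comparison point and the stationarity estimate are standard devices of perturbation analysis; compare [2, 3, 9].

The theorem itself needs one qualification. The proof in [8] requires *terminally exact* matrices [8, Property 2.2]. The theorem does not list this property, because [8, Proposition 2.3] is meant to supply it. That proposition is stated for an unprojected Hessian bound, for which it is true. It is argued and applied for a projected bound, for which it can fail. Section 4 shows that the theorem then fails too. We therefore prove the theorem for all valid, terminally exact matrices, and determine when each of the two bounds has this property. We also give a convexification that always has it under the remaining hypotheses. The harm done by projection, and the remedy, have known counterparts in sequential quadratic programming [10, 11].

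The following assumptions from [8] hold throughout.

**Assumption 1.1:** The set $\mathcal Y=\{y\in\mathbb R^{n_y}\mid Ay\le b\}$ is nonempty and lies in a compact box $\mathcal E$ with nonempty interior.

**Assumption 1.2:** The functions $g$, $D_2g$ and $D_{2,2}g$ are continuous on $\mathcal X\times\mathcal E$, and $H(y):=D_{2,2}g(x,y)$ does not depend on $x$.

**Assumption 1.3:** The set $\mathcal X$ is compact and $f$ is continuous.

Here $D_i$ is the derivative in the $i$th argument. Vector norms are Euclidean. The *width* of a box is its longest side, and its *aspect ratio* is the longest side divided by the shortest. We write $S=S^++S^-$ for the decomposition of a symmetric matrix into its positive and negative semidefinite parts. For $y\in\mathcal Y$, the matrix $C(y)$ consists of the rows of $A$ that are active at $y$, and $\mathcal T(y):=\ker C(y)$.

Section 2 describes the algorithm and shows that its boxes shrink. Section 3 proves the theorem, Section 4 gives the counterexample, and Section 5 concludes.

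## 2. Lower-bounding with quadratic restrictions

### 2.1. Summary of the algorithm

At the start of iteration $k$, each index $d<k$ has a point $y^d\in\mathcal Y$, a box $\mathcal V^d\ni y^d$ and a symmetric matrix $B^d$. Put $\bar{\mathcal Y}^d:=\mathcal V^d\cap\mathcal E$ and

$$q^d(x,y):=g(x,y^d)+D_2g(x,y^d)(y-y^d)-\tfrac12(y-y^d)^TB^d(y-y^d).$$

These models are used for a subset $\hat{\mathcal D}$ of the indices:

$$\begin{aligned}\min_{x\in\mathcal X}\quad&f(x)\\ \text{s.t.}\quad&g(x,y^d)\le0&&\forall\,d<k,\\ &\max_{y\in\mathcal Y\cap\bar{\mathcal Y}^d}q^d(x,y)\le0&&\forall\,d\in\hat{\mathcal D}.\end{aligned}\tag{LBP-REFINE}$$

For $B^d\succeq0$, the inner maximum is eliminated in [8] by duality, which leaves the feasible values of $x$ unchanged.

For $y\in\bar{\mathcal Y}^d$, Taylor's theorem gives a point $\eta$ between $y^d$ and $y$ with

$$g(x,y)-q^d(x,y)=\tfrac12(y-y^d)^T\big(H(\eta)+B^d\big)(y-y^d).\tag{1}$$

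We call $B^d$ *valid* if $H+B^d\succeq0$ on $\bar{\mathcal Y}^d$. With valid matrices, problem (LBP-REFINE) is a relaxation of problem (SIP).

**Algorithm 1 ([8]).** Fix $\omega\in(\frac12,1)$, $\alpha_{\max}>2$ and $\theta\in(0,1)$. For $k=0,1,\dots$:

1. Compute a global solution $x^k$ of problem (LBP-REFINE). Stop if the problem is infeasible.
2. Compute a global solution $y^k$ of problem (LLP) at $x^k$. Stop if $g(x^k,y^k)\le0$.
3. If $k=0$, set $\mathcal V^0=\mathcal E$. Otherwise select a box $\mathcal W^k=\mathcal V^d$ of least width containing $y^k$, and refine it.
   - *Split.* If possible, cut $\mathcal W^k$ in some coordinate $i$ at $(y_i^d+y_i^k)/2$. Each piece must have at most $\omega$ times the volume of $\mathcal W^k$, and no side longer than $\alpha_{\max}$ times its $i$th side. The pieces become $\mathcal V^d$ and $\mathcal V^k$.
   - *Centred reduction.* Otherwise keep $\mathcal V^d$, and let $\mathcal V^k$ be a copy of it, scaled by $\theta$ and centred at $y^k$.
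4. For each new or changed box, compute its matrix and decide whether its index belongs to $\hat{\mathcal D}$.

The scale factor is $1/\upsilon$ in the analysis of [8] and $2/\upsilon$ in its listing. Only the intended property $\theta<1$ matters. From now on we consider a run that does not stop.

### 2.2. Construction of the quadratic restriction

Let $M$ and $R$ be the midpoint and radius matrices of a symmetric interval enclosure of $H$ on $\bar{\mathcal Y}^d$. As in [8, Property 2.1], the enclosures are required to satisfy $R=O(\operatorname{width}\bar{\mathcal Y}^d)$. The bounding matrix used in [8], which comes from [12], is

$$L^d:=M-\operatorname{diag}\Big(R_{ii}+\sum_lR_{il}\Big).$$

On $\bar{\mathcal Y}^d$, the matrix $H-L^d$ is diagonally dominant with nonnegative diagonal. Hence every $B^d\succeq-L^d$ is valid. Moreover, $L^d\to H(y^*)$ when the boxes shrink to a point $y^*$. We consider three valid rules.

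- **(U) Unprojected.** Take $B^d=-L^d$, the matrix in the statement of [8, Proposition 2.3], and put every index in $\hat{\mathcal D}$.
- **(P) Projected.** Take $B^d=-(L^d)^-$, as in [8, Proposition 2.2]. For a fixed $\sigma_{\max}>0$, put $d$ in $\hat{\mathcal D}$ if
$$\|B^d+H(y^d)^-\|_F\le\sigma_{\max}\big(1+\|H(y^d)^-\|_F\big).$$
- **(A) Augmented.** If $\tau C(y^d)^TC(y^d)-L^d\succeq0$ for some $\tau\ge0$, take such a matrix as $B^d$ and put $d$ in $\hat{\mathcal D}$. Otherwise use (P).

Rules (P) and (A) give $B^d\succeq0$. Rule (A) does not appear in [8]. The convergence proof uses only validity and the following property, which combines [8, Property 2.2] with the conclusion of [8, Proposition 2.4].

**Property 2.1 (Terminal exactness at $y^*$):** *Along every sequence of boxes $\bar{\mathcal Y}^d$ from the run that shrinks to $y^*$, we have $d\in\hat{\mathcal D}$ eventually, and the quadratic form of $H(y^*)+B^d$ tends to zero on $\mathcal T(y^*)$.*

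### 2.3. Shrinking of the boxes

**Proposition 2.1:** *The widths $w_k$ of the selected boxes $\mathcal W^k$ tend to zero.*

**Proof:** All aspect ratios are at most $\alpha$, the larger of $\alpha_{\max}$ and the aspect ratio of $\mathcal E$. A box, once created, remains covered by boxes no wider than itself. Fix $\epsilon>0$.

Suppose that infinitely many centred reductions have $w_k\ge\epsilon$. The pairs $(y^k,w_k)$ are bounded, so two of these iterations $k<l$ satisfy

$$\|y^l-y^k\|\le\frac{\theta\epsilon}{2\alpha},\qquad w_l>\theta w_k.$$

By the first inequality, the copy created in iteration $k$ contains $y^l$. Thus $w_l\le\theta w_k$, a contradiction.

So every sufficiently late iteration with $w_k\ge\epsilon$ is a split. Consider the sum of the squared volumes of all boxes of width at least $\epsilon$. Each such split lowers this sum by at least $(1-\omega)(\epsilon/\alpha)^{2n_y}$, and iterations with $w_k<\epsilon$ leave it unchanged. Hence $w_k\ge\epsilon$ only finitely often. ∎

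## 3. Convergence

We start with the classical feasibility argument of [1].

**Proposition 3.1:** *If $(x^{k_j},y^{k_j})\to(x^*,y^*)$, then $\max_{y\in\mathcal Y}g(x^*,y)=g(x^*,y^*)=0$.*

**Proof:** By continuity, $y^*$ maximizes $g(x^*,\cdot)$. Now pass to the limit in $g(x^{k_j},y^{k_{j-1}})\le0<g(x^{k_j},y^{k_j})$. ∎

Next we state the hypotheses of [8, Theorem 3.1].

**Definition 3.1 (Reduction Ansatz):** The Reduction Ansatz holds at a feasible point $\bar x$ if the following is true for every $y\in\mathcal Y$ with $g(\bar x,y)=0$. The rows of $C(y)$ are linearly independent, $D_2g(\bar x,y)=\lambda^TC(y)$ with all entries of $\lambda$ positive, and $H(y)$ is negative definite on $\mathcal T(y)$.

**Assumption 3.1:** The feasible point $x^*$ has the following properties.

(i) The objective $f$ is Lipschitz near $x^*$, and $x^*$ is a minimum of order at most two. That is, for some $c>0$, all feasible $x$ near $x^*$ satisfy $f(x)-f(x^*)\ge c\|x-x^*\|^2$.

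(ii) The extended Mangasarian–Fromovitz constraint qualification (EMFCQ) holds. That is, $D_1g$ exists and is continuous for $x$ near $x^*$ and $y\in\mathcal E$, and some vector $\xi$ tangent to $\mathcal X$ at $x^*$ satisfies $D_1g(x^*,y)\xi\le-1$ for all $y\in\mathcal Y$ with $g(x^*,y)=0$.

Tangency is meant in Clarke's sense: whenever $x^k\to x^*$ in $\mathcal X$ and $t_k\to0^+$, there are $\xi^k\to\xi$ with $x^k+t_k\xi^k\in\mathcal X$. It is automatic if $x^*$ is interior to $\mathcal X$.

**Definition 3.2 (Predictive box):** Among the boxes $\bar{\mathcal Y}^d$, $d\in\hat{\mathcal D}$, used to compute $x^k$, one of least width containing $y^k$ is a *predictive box* for $y^k$. Its point $y^d$ is a *predictive point*.

**Assumption 3.2:** There is a constant $K$ such that, for all large $j$, some predictive point $y^d$ for $y^{k_j}$ satisfies $\|y^{k_j}-y^d\|\le K\|y^{k_j}-y^{k_{j-1}}\|$.

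**Remark 3.1:** We make two conventions explicit. First, the EMFCQ quoted in [8] does not mention $\mathcal X$, but the error bound used there needs $\xi$ to respect $\mathcal X$. For instance, if $\mathcal X=\{x\mid x_1^4\le x_2\le1\}$ and $g=x_2$, then $(t,t^4)$ has violation $t^4$ but distance at least $|t|$ from the only feasible point. Second, [8, Theorem 3.1] assumes the Reduction Ansatz before choosing an arbitrary convergent subsequence. We accordingly assume it at every accumulation point of the iterates.

**Lemma 3.1:** *Let the Reduction Ansatz hold at the accumulation points of $\{x^k\}$, and let $y^*\in\mathcal Y$. Then all points $y^k$ sufficiently close to $y^*$ have the same active rows as $y^*$.*

**Proof:** Otherwise there is a subsequence $(x^k,y^k)\to(\bar x,y^*)$ along which the rows active at $y^k$ form a proper subset of those active at $y^*$. The KKT conditions give $D_2g(x^k,y^k)=(\lambda^k)^TC(y^*)$, where each $\lambda^k$ has a zero entry. By Proposition 3.1, Definition 3.1 applies to $(\bar x,y^*)$. Linear independence then makes $\lambda^k$ converge to a vector with positive entries, a contradiction. ∎

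**Theorem 3.1:** *Let Algorithm 1 use valid matrices, and let the Reduction Ansatz hold at the accumulation points of $\{x^k\}$. Consider any subsequence $(x^{k_j},y^{k_j})\to(x^*,y^*)$ such that Assumption 3.1 holds at $x^*$ and Property 2.1 holds at $y^*$. Then predictive points $y^d$ for $y^{k_j}$ exist for large $j$, and every choice of them satisfies*

$$\|x^{k_j}-x^*\|=o\big(\|y^{k_j}-y^d\|\big).\tag{2}$$

*If the subsequence also satisfies Assumption 3.2, then*

$$\frac{\|x^{k_j}-x^*\|}{\|x^{k_{j-1}}-x^*\|}\longrightarrow0.\tag{3}$$

**Proof:** Let $k$ run through the large indices $k_j$. Put $e_k=\|x^k-x^*\|$, $v_k=g(x^k,y^k)>0$ and $\mathcal T=\mathcal T(y^*)$. By Proposition 3.1, $v_k\to0$ and $x^*$ is feasible. Hence $e_k>0$, and $f(x^k)\le f(x^*)$ because $x^k$ solves a relaxation.

*The violation.* By Proposition 2.1, the boxes $\mathcal W^k\cap\mathcal E$ shrink to $y^*$, so their indices eventually lie in $\hat{\mathcal D}$. Predictive boxes therefore exist and, being no wider, also shrink to $y^*$. Lemma 3.1 gives $y^k-y^d\in\mathcal T$. Since $q^d(x^k,y^k)\le0$, Equation (1) and Property 2.1 yield

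$$v_k\le g(x^k,y^k)-q^d(x^k,y^k)=o\big(\|y^k-y^d\|^2\big).\tag{4}$$

*The upper level.* Choose $\xi^k\to\xi$ with $\hat x^k:=x^k+2v_k\xi^k\in\mathcal X$, and let $\hat y^k$ solve problem (LLP) at $\hat x^k$. Every accumulation point of $\hat y^k$ maximizes $g(x^*,\cdot)$ and is therefore a zero of it. By EMFCQ, $D_1g(\cdot,\hat y^k)\xi^k\le-\frac12$ between $x^k$ and $\hat x^k$ for large $k$. Thus

$$g(\hat x^k,\hat y^k)\le g(x^k,\hat y^k)-v_k\le0,$$

so $\hat x^k$ is feasible. Assumption 3.1(i) now gives

$$c\|\hat x^k-x^*\|^2\le f(\hat x^k)-f(x^*)\le f(\hat x^k)-f(x^k)=O(v_k).$$

Hence $e_k=O(\sqrt{v_k})$, and (2) follows from (4).

*The lower level.* The function $g(x^k,\cdot)-g(x^*,\cdot)$ has zero Hessian, so it is affine. It is $O(e_k)$ uniformly on $\mathcal E$, so its constant derivative $p^k$ is $O(e_k)$ as well. By Lemma 3.1, $u:=y^k-y^*$ lies in $\mathcal T$, and the KKT conditions give $D_2g(x^k,y^k)u=0=D_2g(x^*,y^*)u$. Therefore

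$$p^ku=\big(D_2g(x^*,y^*)-D_2g(x^*,y^k)\big)u=-u^TH(y^*)u+o(\|u\|^2).$$

Since $H(y^*)$ is negative definite on $\mathcal T$, we obtain

$$\|y^k-y^*\|=O(e_k).\tag{5}$$

Finally, (2), Assumption 3.2 and (5) give

$$e_{k_j}=o\big(\|y^{k_j}-y^{k_{j-1}}\|\big)=o\big(e_{k_j}+e_{k_{j-1}}\big),$$

which is equivalent to (3). ∎

The theorem applies in particular to each part of the partition into subsequences considered in [8, Theorem 3.1]. It remains to check Property 2.1 for the three rules.

**Proposition 3.2:** *Let the Reduction Ansatz hold at the accumulation points of $\{x^k\}$, and let $y^*$ be an accumulation point of $\{y^k\}$. Then Property 2.1 holds at $y^*$ for rules (U) and (A). For rule (P), it holds if and only if*

$$w^TH(y^*)^+w=0\quad\forall\,w\in\mathcal T(y^*).\tag{6}$$

**Proof:** Consider boxes shrinking to $y^*$; such boxes exist by Proposition 2.1. Along them, $L^d\to H(y^*)$, which settles (U).

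For (P), continuity of $S\mapsto S^-$ gives $B^d\to-H(y^*)^-$. Thus $d\in\hat{\mathcal D}$ eventually, and $H(y^*)+B^d\to H(y^*)^+$.

For (A), Lemma 3.1 gives $C(y^d)=C(y^*)=:C$ eventually. We use the Finsler–Debreu lemma [13]: if a symmetric matrix $S$ is positive definite on $\ker C$, then $S+\tau C^TC\succ0$ for large $\tau$. Taking $S=-H(y^*)$ shows that the first case of (A) eventually applies. On $\mathcal T(y^*)$, the form of $H(y^*)+B^d$ then equals that of $H(y^*)-L^d$, which tends to zero. ∎

**Remark 3.2:** Condition (6) holds if $H(y^*)\preceq0$, and hence if $y^*$ is interior to $\mathcal Y$. It also holds if $y^*$ is a vertex. In particular, it always holds when $n_y=1$.

## 4. An example with linear convergence

The proof of [8, Proposition 2.3] deduces (6) from the second-order necessary conditions. These give only $w^TH(y^*)w\le0$ on $\mathcal T(y^*)$, which is weaker. The following example shows that Property 2.1 cannot be omitted from Theorem 3.1. It extends the constraint of [4, Example 2.1] by a second lower-level variable.

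**Example 4.1:** Let $\mathcal X$ be the closed disc with centre $(1,0)$ and radius $2$, let $\mathcal Y=\mathcal E=[-1,3]\times[0,1]$, and let

$$f(x)=x_2,\qquad g(x,y)=2x_1y_1-x_2-y_1^2+4y_1y_2-y_2^2-13y_2.$$

Use rule (P) with the exact enclosure of the constant Hessian, and take $\omega=\frac23$, $\alpha_{\max}=4$ and $\theta=\frac12$.

**Proposition 4.1:** *With $t_k=(-\frac12)^k$, the iterates in Example 4.1 are $x^k=(t_k,-2t_k^2)$ and $y^k=(t_k,0)$. The Reduction Ansatz and Assumption 3.1 hold at $x^*=0$, and Assumption 3.2 holds for every subsequence. Nevertheless, $\|x^{k+1}-x^*\|/\|x^k-x^*\|\to\frac12$.*

**Proof:** *The problem.* Since $\partial g/\partial y_2<0$ on $\mathcal Y$, problem (LLP) has the unique solution $(x_1,0)$, with value $x_1^2-x_2$. So $x^*=0$ is a minimum of order two in the interior of $\mathcal X$, and EMFCQ holds with $\xi=(0,1)$. At $y^*=0$ only the constraint $y_2\ge0$ is active, with multiplier $13$, and $\partial^2g/\partial y_1^2=-2$. Thus the Reduction Ansatz holds.

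*The models.* We have

$$L^d=H=\begin{pmatrix}-2&4\\4&-2\end{pmatrix},\qquad H+B^d=H^+=\begin{pmatrix}1&1\\1&1\end{pmatrix},$$

and every index belongs to $\hat{\mathcal D}$. For $y^d=(t_d,0)$, Equation (1) gives $q^d=g-\frac12(y_1-t_d+y_2)^2$, which also decreases in $y_2$ on $\mathcal Y$. Setting $y_2=0$ and maximizing over $y_1\in\mathbb R$ gives

$$\max_{y\in\bar{\mathcal Y}^d}q^d(x,y)\le x_1^2-x_2-\tfrac13(x_1-t_d)^2,\tag{7}$$

with equality if $\big((2x_1+t_d)/3,\,0\big)\in\bar{\mathcal Y}^d$.

*The iterates.* We prove the formulas by induction, together with the following description of the boxes: $\mathcal V^d$ has first side $[t_d-2|t_d|,\,t_d+2|t_d|]$ and a second side of length $|t_d|$. All of this holds after iteration $0$.

Let $k\ge1$, so that $t_{k-1}=-2t_k$. For $d=k-1$ and $x_1$ near $t_k$, equality holds in (7), and the constraint reads

$$x_2\ge\tfrac23(x_1-t_k)^2-2t_k^2.$$

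The left side of (7) is convex in $x$. Hence $(t_k,-2t_k^2)$ is the unique global minimizer of $x_2$ under this constraint alone. This point lies in $\mathcal X$. By (7) it also satisfies all other constraints, because

$$|t_k-t_d|=|1-(-2)^{k-d}|\,|t_k|\ge3|t_k|=|t_k-t_{k-1}|\qquad\forall\,d<k.\tag{8}$$

This proves the formulas for $x^k$ and $y^k$.

*The boxes.* The narrowest box $\mathcal V^{k-1}$ contains $y^k$ and is selected. A cut in the first coordinate leaves a piece with volume fraction $\frac{11}{16}>\omega$. A cut in the second leaves a piece whose first side is at least $8$ times its second. So a centred reduction takes place, which completes the induction.

The widths of the boxes $\bar{\mathcal Y}^d$ are $4,\frac32,1,\frac12,\dots$, so the predictive point for $y^k$ is $y^{k-1}$. By (8), Assumption 3.2 holds with $K=1$ for every subsequence. The rate follows from $\|x^k\|=|t_k|\sqrt{1+4t_k^2}$. ∎

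With rule (A), one may take $\tau=6$ in this example. The first model is then exact on the edge $y_2=0$, and the algorithm stops at $x^1=x^*$.

## 5. Conclusion

Under the hypotheses of [8] and terminal exactness, superlinear convergence follows from the shrinking of the selected boxes and three elementary estimates. For rules (U) and (A), terminal exactness follows from those hypotheses. For the projected rule (P), it is equivalent to condition (6), without which the rate can be linear. Rule (A) keeps the matrices positive semidefinite, so the dual formulation of the subproblems in [8] still applies. We have not tested its numerical performance.

## References

[1] Blankenship JW, Falk JE. Infinitely constrained optimization problems. J Optim Theory Appl. 1976;19(2):261–281.

[2] Still G. Discretization in semi-infinite programming: the rate of convergence. Math Program. 2001;91:53–69.

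[3] Seidel T. Solving semi-infinite optimization problems with quadratic rate of convergence [PhD thesis]. TU Kaiserslautern; Fraunhofer Verlag; 2020.

[4] Seidel T, Küfer K-H. An adaptive discretization method solving semi-infinite optimization problems with quadratic rate of convergence. Optimization. 2022;71(8):2211–2239. Example numbering as in arXiv:1910.13798.

[5] Djelassi H. Discretization-based algorithms for the global solution of hierarchical programs [dissertation]. RWTH Aachen University; 2020.

[6] Turan EM, Jäschke J, Kannan R. Optimality-based discretization methods for the global optimization of nonconvex semi-infinite programs. Preprint, 2023. arXiv:2303.00219.

[7] Okuno T, Hayashi S, Yamashita N, et al. An exchange method with refined subproblems for convex semi-infinite programming problems. Optim Methods Softw. 2016;31(6):1305–1324.

[8] Zingler A, Mitsos A. Derivative-enhanced lower-bounding in adaptive discretization for the global solution of semi-infinite optimization problems. Optimization. 2026;75(10):2667–2700.

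[9] Bonnans JF, Shapiro A. Perturbation analysis of optimization problems. New York: Springer; 2000.

[10] Jarre F. On an approximation of the Hessian of the Lagrangian. Optimization Online preprint, 2003. optimization-online.org/2003/12/800.

[11] Verschueren R, Zanon M, Quirynen R, Diehl M. A sparsity preserving convexification procedure for indefinite quadratic programs arising in direct optimal control. SIAM J Optim. 2017;27(3):2085–2109.

[12] Stephens C. Global optimization: theory versus practice [PhD thesis]. 1997. doi: 10.26021/3523.

[13] Debreu G. Definite and semidefinite quadratic forms. Econometrica. 1952;20(2):295–300.
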